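\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{algo}{Algorithm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\nnz}{\operatorname{nnz}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\lmax}{\lambda_{\max}}

\title{Coding the Hessian Sketch:\\ The Entire Ridge Regularization Path in Linear Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We compute the entire ridge regularization path of a dense $n\times d$ matrix in $O(nd+d_e^{\omega+\theta})$ operations, after which the solution for any regularization parameter costs $O(d)$. Here $d_e$ is the effective dimension, $\omega$ is the exponent of matrix multiplication and $\theta>0$ is any constant. The bound holds when $n$ and $d$ are polynomially related, for inverse polynomial accuracy and a polynomially wide range of parameters. It contains no logarithmic factor and no condition number. In the same regime, the algorithm of Wang and Pilanci takes $O(nd\log^3n+d_e^2d)$ operations, and then $O(d\log n)$ per solution. The main new ingredient is an exact algorithm, built from two linear-time codes, that multiplies an $n\times d$ matrix by polylogarithmically many vectors in $O(nd)$ operations, additions included. We also treat sparse data and matrix-valued responses, and show that every path algorithm implicitly approximates a product of this kind.
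\end{abstract}

\section{Introduction}
For data $A\in\R^{n\times d}$, responses $b\in\R^n$ and a parameter $\lambda>0$, the ridge estimator is
\begin{equation}\label{ridge}
x(\lambda)=\arg\min_{x\in\R^d}\ \frac12\|Ax-b\|^2+\frac\lambda2\|x\|^2=H_\lambda^{-1}A^Tb,\qquad H_\lambda=A^TA+\lambda I.
\end{equation}
A good value of $\lambda$ is rarely known in advance, so one would like to have $x(\lambda)$ on a whole interval $[\lmin,\lmax]$. Write $\|v\|_\lambda^2=v^TH_\lambda v$. We call a path $\hat x$ \emph{$\epsilon$-accurate} if
\[
\|\hat x(\lambda)-x(\lambda)\|_\lambda\le\epsilon\|x(\lambda)\|_\lambda\qquad\text{for all }\lambda\in[\lmin,\lmax].
\]
The parameters of the problem are $N=n+d$, the ratio $\beta=\lmax/\lmin$, and the effective dimension
\[
d_e=d_{\lmin}(A),\qquad\text{where }\ d_\lambda(Z)=\tr\big(Z^TZ(Z^TZ+\lambda I)^{-1}\big)=d_\lambda(Z^T).
\]

The singular value decomposition (SVD) gives the path exactly, at superlinear cost. Wang and Pilanci \cite{wp} reached nearly linear time with IHS-BIN, which expands the iterates of the iterative Hessian sketch (IHS) \cite{ihs} in powers of $\lambda$. It multiplies $A$ by $O(\log\beta\log^2(1/\epsilon))$ vectors. Later work gave a block Krylov method for the path \cite{chlz} and a faster solver for a single $\lambda$ \cite{dmy}. In all of these bounds the size of the input is multiplied by a factor that grows with the problem.

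\begin{table}[ht]
\centering
\begin{tabular}{|c|c|c|}\hline
Method & building the path & each value of $\lambda$\\\hline
IHS-COD (this paper) & $O(nd+d_e^{\omega+\theta})$ & $O(d)$\\\hline
SVD & $O(nd\min\{n,d\})$ & $O(d\min\{n,d\})$\\\hline
IHS-BIN \cite{wp} & $O(nd\log^3N+d_e^2d)$ & $O(d\log N)$\\\hline
solver of \cite{dmy} with interpolation & $(nd+d_e^{\omega+\theta})\operatorname{polylog}(N\kappa)$ & $O(d\log N)$\\\hline
\end{tabular}
\caption{Cost of an $\epsilon$-accurate path for dense $A$, when $\min\{n,d\}\ge N^\theta$ and $\beta,1/\epsilon\le N^{O(1)}$. The constant $\theta>0$ is arbitrary and $\kappa$ is the condition number of $A$.}
\label{tab}
\end{table}

This paper removes that factor for dense data. Our algorithm, IHS with coded products (IHS-COD), returns the solutions for $T$ values of $\lambda$ in
\[
O\big(nd+d_e^{\omega+\theta}+Td\big)
\]
operations in the regime of Table~\ref{tab}. The first term is the size of the input and the last is the size of the output, so the bound is optimal whenever $d_e^{\omega+\theta}\le nd$. The general statement is Theorem~\ref{thm:main}. It rests on Theorem~\ref{thm:thin}, which says that multiplying a large dense matrix by polylogarithmically many vectors costs only a constant factor more than multiplying it by one. We count operations on a real RAM with $+,-,\times,\div,\sqrt{\cdot}$, comparisons, and uniform and Gaussian random numbers.

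Section~\ref{sec:review} reviews earlier methods. Section~\ref{sec:interp} reduces the path to a batch of linear systems, and Section~\ref{sec:thin} gives the multiplication algorithm. IHS-COD is presented and analyzed in Section~\ref{sec:ihs}. Section~\ref{sec:ext} contains an estimator of $d_e$, the matrix-valued case and a converse reduction.

\section{Review of existing methods}\label{sec:review}

\subsection{IHS with binomial decomposition}
IHS-BIN preconditions all the systems \eqref{ridge} with one sketched Hessian. Suppose that the spectrum of this matrix, relative to the true Hessian, lies in $[\rho_2,\rho_1]$. The main theorem of \cite{wp} shows that each step contracts the squared error by
\[
\Big(\frac{\tilde\kappa-1}{\tilde\kappa+1}\Big)^2,\qquad\tilde\kappa=\frac{\rho_1}{\rho_2}\beta.
\]
Carrying out $k$ steps symbolically in $\lambda$ takes $O(k^2)$ products with $A$. After the range is split into $O(\log\beta)$ pieces, the total cost is
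\[
\underbrace{O(d_e^2d)}_{\text{factorization}}+\underbrace{O\big((dd_e+\nnz(A))\log\beta\log^2(1/\epsilon)\big)}_{\text{basis}}+\underbrace{O(Td\log(1/\epsilon))}_{\text{evaluation}}.
\]
Our error measure is the one used there, and our $d_e$ is at most the effective dimension used there.

\subsection{Block Krylov methods}
Chen, Huber, Lin and Zaid \cite{chlz} obtain all the solutions from one randomized block Krylov space, which does not depend on $\lambda$. Their bounds deflate $\ell$ large eigenvalues at the price of at least $\ell$ matrix-vector products.

\subsection{Larger sketches and multi-level sketches}
Lacotte and Pilanci \cite{lp} showed that oversampling the sketch by a factor $t$ divides the number of iterations by about $\log t$. Derezi\'nski, Musco and Yang \cite{dmy} invert the sketched Hessian with the help of further sketches. They solve one ridge problem in $\nnz(A)+d_e^\omega$ time, up to factors polylogarithmic in $N$, $\kappa$ and $1/\epsilon$. Section~\ref{sec:ihs} uses both ideas.

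\subsection{Fast rectangular matrix multiplication}
Brockett and Dobkin \cite{bd} showed that very thin products of order $n$ need only $n^2+o(n^2)$ essential multiplications; see \cite{bil} for recent work on this bilinear measure, which ignores additions. Coppersmith's algorithm \cite{cop} multiplies an $n\times n$ matrix by $n^{0.17}$ vectors in $n^2\operatorname{polylog}n$ operations of all kinds \cite{wil}. Applied to blocks, it multiplies a large $n\times d$ matrix by $r$ vectors in $nd\operatorname{polylog}r$ operations. This is the best earlier bound that we know for dense matrices. Using it in place of Theorem~\ref{thm:thin} would give our algorithm the leading term $nd(\log\log N)^{O(1)}$. The recent algorithm of Alman and Vassilevska Williams \cite{avw} addresses a different task, that of computing a sparse set of entries of a thin product.

\section{Interpolated regularization path}\label{sec:interp}
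We first recall how Chebyshev interpolation \cite{tref} recovers the path from a few of its points.

\begin{proposition}\label{prop:interp}
Let $\mu>0$ and $0<h\le1$, and let $\lambda_1,\dots,\lambda_q$ be the Chebyshev nodes of the first kind on $[\mu,(1+h)\mu]$. Suppose that $\|x_j-x(\lambda_j)\|_{\lambda_j}\le\eta\|x(\lambda_j)\|_{\lambda_j}$ for each $j$. Then the polynomial of degree less than $q$ through the points $(\lambda_j,x_j)$ is $\big(2(h/4)^q+2q\eta\big)$-accurate on this interval.
\end{proposition}
\begin{proof}
Let $w(\lambda)=\prod_j(\lambda-\lambda_j)$. For $t\ge0$, the interpolant of $\lambda\mapsto1/(t+\lambda)$ is $(1-w(\lambda)/w(-t))/(t+\lambda)$. With $T_q$ the Chebyshev polynomial, we have on the interval
\[
|w(\lambda)/w(-t)|\le1/T_q(1+2/h)\le2(h/4)^q.
\]
Applying this to each eigenvalue $t$ of $A^TA$ bounds the error for exact data. For the error in the data, $\frac12H_\lambda\preceq H_{\lambda_j}\preceq2H_\lambda$ gives $\|x_j-x(\lambda_j)\|_\lambda\le2\eta\|x(\lambda)\|_\lambda$. The Lebesgue constant of the nodes is at most $1+\frac2\pi\log q\le q$.
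\end{proof}

With $h=1$, it suffices to solve \eqref{ridge} at $O(\log\beta\log(1/\epsilon))$ nodes. A sketch of constant distortion needs $O(\log(1/\epsilon))$ iterations per node, so this alone gains nothing over IHS-BIN. However, the systems can now be advanced together, and one iteration for all of them is a product of $A$ and $A^T$ with thin matrices. We will make each such product cost $O(nd)$, and then make the number of iterations constant.

\section{Thin matrix products in linear time}\label{sec:thin}

\begin{theorem}\label{thm:thin}
For $r\ge2$, the product of $A\in\R^{n\times d}$ and $X\in\R^{d\times r}$ can be computed exactly and deterministically in
\[
O(nd)+(n+d)\exp\big(O(\log^4r)\big)
\]
operations, including all preprocessing. The implied constants are absolute.
\end{theorem}

The proof merges many scalar products into one and subtracts the unwanted cross terms, as in Pan's trilinear aggregation \cite{pan}. The indexing that makes the cross terms few resembles the two-families construction in \cite{cksu}. The difficulty is to keep the number of additions linear, and for this we use two codes. Notation introduced in this section is local to it.

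\subsection{Two linear-time codes}
In the first code, every message symbol can be recovered from $r$ disjoint sets of code symbols. Such codes are used in private information retrieval \cite{fvy}, and related codes have been built from graphs without short cycles \cite{rsdg}. We need an encoding cost per symbol that is independent of $r$.

\begin{lemma}\label{lem:disjoint}
Let $r=2^j\ge2$. There are integers $r\le m\le\exp(O(\log^2r))$ and $m\le L\le2m$, a linear map $u\mapsto\tilde u$ from $\R^m$ to $\R^L$ computable with $O(m)$ additions, and vectors $w_{e,c}\in\mathbb Z^L$ such that
\[
u_e=\sum_{l=1}^Lw_{e,c}(l)\,\tilde u_l\qquad(e\in[m],\ c\in[r]).
\]
For each $e$, the vectors $w_{e,1},\dots,w_{e,r}$ have pairwise disjoint supports. All these objects can be constructed in time polynomial in $m$.
\end{lemma}
\begin{proof}
Let $\Delta=6r$ and $g=\Delta^{4j+1}$, and take a set $V$ of $4g$ vertices. We build a family of triples of vertices, measuring distances in the bipartite incidence graph of vertices and triples. As long as there are three vertices of degree less than $\Delta$ at pairwise distance more than $4j$, add them as a triple. This creates no cycle of length at most $4j$. A ball of radius $4j$ has at most $g$ nodes, so the process continues while more than $2g$ vertices have degree less than $\Delta$. At the end at least half of the vertices have degree $\Delta$. The number $m$ of triples therefore satisfies $r|V|\le m\le2r|V|$.

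Index the message by the triples, and put $s_v=\sum_{e\ni v}u_e$. The codeword $\tilde u$ consists of $u$ and of $r$ copies of each $s_v$. Its length is $m+r|V|\le2m$, and it takes at most $3m$ additions.

For a triple $f$ and a vertex $v\in f$ we have
\begin{equation}\label{subst}
u_f=s_v-\sum_{f'\ni v,\ f'\ne f}u_{f'}.
\end{equation}
Fix $e$ and two of its vertices, and identify $[r]$ with $\{0,1\}^j$. Given $c$, start from the expression $u_e$ and perform $j$ rounds. In round $i$, apply \eqref{subst} to every term $u_f$ present, choosing $v$ as the smaller or larger of two candidates according to the bit $c_i$. In round one the candidates are the two fixed vertices of $e$. In later rounds they are the two vertices of $f$ other than the one through which $f$ was reached. Read each $s_v$ from its $c$th copy. The resulting expression defines $w_{e,c}$.

Different values of $c$ use different copies of the $s_v$. A term $u_f$ left after $j$ rounds is the endpoint of a non-backtracking walk of length $2j$ from $e$. Since there is no cycle of length at most $4j$, the endpoint determines the walk, and the walk determines $c$. Hence the supports are disjoint.
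\end{proof}

The second code corrects erasures. Spielman \cite{spi} proved that there are constants $C_0,\delta_0>0$ with the following property. For every $L$, one can construct in polynomial time a binary linear code of dimension $L$, length $L'\le C_0L$ and minimum distance at least $\delta_0L'$, together with an encoding circuit of at most $C_0L$ two-input XOR gates. (Arbitrary $L$ is handled by padding the message with zeros.)

\begin{lemma}\label{lem:erasure}
There is an integer matrix $E\in\mathbb Z^{L'\times L}$ that can be applied with $O(L)$ additions and that retains an odd $L\times L$ minor after the deletion of any set of fewer than $\delta_0L'$ rows.
\end{lemma}
\begin{proof}
Replace each XOR gate by an addition. The resulting matrix reduces modulo $2$ to the generator matrix of the code. By the distance bound, that matrix has rank $L$ over $\mathbb F_2$ after the deletion.
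\end{proof}

\subsection{Proof of Theorem \ref{thm:thin}}
By adding zero columns to $X$, we may assume that $r$ is a power of two and exceeds a large absolute constant. Take $m$ and $L$ from Lemma~\ref{lem:disjoint}.

\paragraph{Indexing.}
Let $k_0=\lceil8\log m\rceil$. A Hamming ball of radius $k_0/4$ contains at most a fraction $e^{-k_0/8}\le 1/m$ of $\{0,1\}^{k_0}$. Thus a greedy search finds $m$ words at pairwise distance at least $k_0/4$. Append to each word its complement, and let $U_1,\dots,U_m\subset[k]$ be the supports, where $k=2k_0$. Then
\[
|U_e|=k/2,\qquad|U_f\setminus U_e|\ge k/8\quad(e\ne f).
\]
Put $a=m^3$ and $M=a^{k/2}$, so that $mM=\exp(O(\log^4r))$.

We first treat one block. Here $A$ consists of $M\times M$ matrices $A_1,\dots,A_m$ stacked vertically, and $X$ is $M\times r$. Let $Y$ consist of $M\times r$ matrices $Y_1,\dots,Y_m$ of indeterminates. Identify $[M]$ with $[a]^{k/2}$. For a word $z\in[a]^k$, let $z_U$ be its subword in the positions $U$, and define
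\[
A_e(z)=A_e[z_{U_e^c},z_{U_e}],\qquad X_{e,c}(z)=X[z_{U_e},c],\qquad Y_{e,c}(z)=Y_e[z_{U_e^c},c],
\]
where $U_e^c=[k]\setminus U_e$. Each $A_e$ is now an array on the same set of $M^2$ words, with its own division of the positions into row and column positions. We have
\[
\langle Y,AX\rangle=\sum_{e,c,z}A_e(z)X_{e,c}(z)Y_{e,c}(z).
\]

\paragraph{Aggregation.}
For each $z$, encode $(A_e(z))_{e\in[m]}$ by Lemma~\ref{lem:disjoint} to obtain $(\tilde A_l(z))_{l\in[L]}$. Define
\[
X_e^l=\sum_cw_{e,c}(l)X_{e,c},\qquad Y_e^l=\sum_{c:\ w_{e,c}(l)\ne0}Y_{e,c}.
\]
By disjointness, each sum has at most one nonzero term. Hence $X_e^lY_e^l=\sum_cw_{e,c}(l)X_{e,c}Y_{e,c}$. Since $\sum_lw_{e,c}(l)\tilde A_l=A_e$ for every $c$, it follows that
\begin{align}
\langle Y,AX\rangle&=\sum_{l,z}\tilde A_l(z)\sum_eX_e^l(z)Y_e^l(z)\notag\\
&=\sum_{l,z}\tilde A_l(z)\Big(\sum_eX_e^l(z)\Big)\Big(\sum_fY_f^l(z)\Big)-\sum_{e\ne f}\sum_{l,z}\tilde A_l(z)X_e^l(z)Y_f^l(z).\label{agg}
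\end{align}
The first sum in \eqref{agg} has $LM^2$ terms. Each is a product of a linear form in $A$, one in $X$ and one in $Y$.

Consider the second sum for a fixed pair $e\ne f$, and let $K=U_f\setminus U_e$. The factor $X_e^l(z)$ depends only on the positions in $U_e$, and $Y_f^l(z)$ only on those outside $U_f$. Neither depends on $z_K$. Write $\Sigma_K$ for summation of an array over the positions in $K$. The contribution of the pair is
\[
\sum_l\ \sum_{y\in[a]^{[k]\setminus K}}(\Sigma_K\tilde A_l)(y)\,X_e^l(y)\,Y_f^l(y).
\]
Over all pairs this leaves at most $m^2LM^2/a\le2M^2$ terms. Comparing coefficients of $Y$ now gives an identity
\begin{equation}\label{scheme}
AX=\sum_{\nu}\alpha_\nu(A)\,\xi_\nu(X)\,R_\nu
\end{equation}
with $O(mM^2)$ terms. The $\xi_\nu$ are fixed linear forms, the $R_\nu$ are fixed $mM\times r$ matrices, and the $\alpha_\nu(A)$ are the entries of the arrays $\tilde A_l$ and $\Sigma_{U_f\setminus U_e}\tilde A_l$.

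\paragraph{Computing the forms $\alpha_\nu$ in $O(mM^2)$ operations.}
The arrays $\tilde A_l$ cost $O(mM^2)$ by Lemma~\ref{lem:disjoint}. Summing each of them over each of the $k$ positions would lose a factor $k$. We avoid this with the erasure code, in the spirit of the constant-overhead constructions of \cite{ikos}.

For each $z$, apply $E$ to $(\tilde A_l(z))_l$, obtaining $(\hat A_i(z))_{i\in[L']}$. This costs $O(mM^2)$. Fix an integer constant $C$ with $2(7/8)^C<\delta_0$. Assign to the indices $i\in[L']$ the tuples of $[k]^C$ in cyclic order. For each $i$, compute $\Sigma_{\{t\}}\hat A_i$ only for the $C$ positions $t$ in its tuple. This also costs $O(mM^2)$, and each resulting array has $M^2/a$ entries.

Now fix $K=U_f\setminus U_e$, and call $i$ \emph{good} if its tuple contains a position in $K$. We have $L'\ge m\ge k^C$ because $m\ge r$ is large. As $|K|\ge k/8$, the number of indices that are not good is at most
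\[
\lceil L'/k^C\rceil\,(7k/8)^C\le2(7/8)^CL'<\delta_0L'.
\]
For good $i$, we obtain $\Sigma_K\hat A_i$ from one of the stored arrays in $O(M^2/a)$ operations. By linearity,
\[
\Sigma_K\hat A_i=\sum_lE_{il}\,\Sigma_K\tilde A_l.
\]
By Lemma~\ref{lem:erasure}, some $L$ good rows of $E$ form an invertible matrix. Applying its precomputed inverse recovers all the arrays $\Sigma_K\tilde A_l$ in $O(L^2M^2/a)$ operations. The total over all pairs $(e,f)$ is $O(m^4M^2/a)=O(mM^2)$.

\paragraph{Assembling the blocks.}
For general $n$ and $d$, pad with zeros, split $A$ into blocks $A_{IJ}$ of size $mM\times M$, and split $X$ into blocks $X_J$ of size $M\times r$. By \eqref{scheme}, the $I$th block of $AX$ is
\[
\sum_\nu\Big(\sum_J\alpha_\nu(A_{IJ})\,\xi_\nu(X_J)\Big)R_\nu.
\]
The numbers $\xi_\nu(X_J)$ are computed once for each $J$, and the outer sum once for each $I$. Done directly, each of these tasks costs $(mM)^{O(1)}$. The forms $\alpha_\nu$ and the inner sums cost $O(mM^2)$ for each pair $(I,J)$, which is $O((n+mM)(d+M))$ in total. The codes, the inverses and the straight-line program for one block are built once, in $(mM)^{O(1)}$ operations. Altogether the cost is $O(nd)+(n+d)(mM)^{O(1)}$. \qed

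\begin{remark}
The saving does not come from packing data into long numbers. Every constant above is a rational with odd denominator, so the algorithm also runs modulo $2^w$. For integer matrices with $O(\log N)$-bit entries, the same bound therefore counts operations on $O(\log N)$-bit words.
\end{remark}

\section{IHS with coded products}\label{sec:ihs}
Fix $\theta\in(0,1)$. Let $\gamma>0$ be sufficiently small in terms of $\theta$, and assume that $N$ is sufficiently large in terms of $\gamma$. Constants in exponents $O(\gamma)$ are absolute, and other implied constants may depend on $\theta$. For symmetric matrices, $P\approx_\rho G$ means $(1-\rho)G\preceq P\preceq(1+\rho)G$.

We use a sketch $B=SA$ of the rows and a further sketch $C=B\Pi$ of its columns. The next proposition applies the inverse of the sketched Hessian while inverting only a matrix formed from $C$. Its error bound does not involve the condition number of $B$.

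\begin{proposition}\label{prop:inverse}
Let $B\in\R^{m\times d}$ and $C=B\Pi$, and suppose that $CC^T+\lambda I\approx_\rho BB^T+\lambda I$ with $\rho\le1/2$. Define $G=B^TB+\lambda I$, $W=(CC^T+\lambda I)^{-1}$, and
\[
F=\begin{bmatrix}\sqrt\lambda I\\-B^T\end{bmatrix},\qquad
J=\begin{bmatrix}WC\Pi^T\\(I-B^TWC\Pi^T)/\sqrt\lambda\end{bmatrix},\qquad
Q_\lambda=J^T(I-FWF^T)^tJ
\]
for an integer $t\ge1$. Then, for every $v\in\R^d$,
\begin{gather}
v^TG^{-1}v\le\|Jv\|^2\le3v^TG^{-1}v+2\lambda\|\Pi^TG^{-1}v\|^2,\label{J}\\
|v^TQ_\lambda v-v^TG^{-1}v|\le2(1+\|\Pi\|^2)(2\rho)^t\,v^TG^{-1}v.\label{Q}
\end{gather}
\end{proposition}
\begin{proof}
Let $y=BG^{-1}v$, $z=\sqrt\lambda G^{-1}v$ and $u=(y;z)$. Then $\|u\|^2=v^TG^{-1}v$, $F^Tu=0$ and $v=B^Ty+\sqrt\lambda z$. The last identity gives
\[
WC\Pi^Tv-y=\sqrt\lambda\,W(C\Pi^Tz-\sqrt\lambda y).
\]
Consequently $Jv=u+u'$, where
\[
u'=FW\begin{bmatrix}-\sqrt\lambda I&C\end{bmatrix}\begin{bmatrix}y\\\Pi^Tz\end{bmatrix}.
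\]
The vector $u'$ lies in the range of $F$ and is orthogonal to $u$. On that range the eigenvalues of $FWF^T$ lie in $[(1+\rho)^{-1},(1-\rho)^{-1}]$, because $F^TF=BB^T+\lambda I$. Thus $\|FW[-\sqrt\lambda I\ \ C]\|^2=\|FWF^T\|\le2$, and
\[
\|u'\|^2\le2\|y\|^2+2\|\Pi^Tz\|^2.
\]
This proves \eqref{J}. The symmetric matrix $I-FWF^T$ fixes $u$ and has norm at most $2\rho$ on the range of $F$. Hence $|v^TQ_\lambda v-\|u\|^2|\le(2\rho)^t\|u'\|^2$, which gives \eqref{Q}.
\end{proof}

With $t=\lceil3/\gamma\rceil$, the IHS update at the node $\lambda$ is
\begin{equation}\label{update}
x_{k+1}=x_k-Q_\lambda\big(A^T(Ax_k-b)+\lambda x_k\big),\qquad x_0=0.
\end{equation}
The matrix $Q_\lambda$ is applied in factored form. The only large matrices in \eqref{update}, apart from the sampling matrix $\Pi$, are $A$, $B$ and their transposes. These are the same at all nodes.

\begin{algo}[IHS-COD]\label{alg}
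The input is $A,b,\lmin,\lmax,\epsilon$. The node and step counts are set in Section~\ref{sec:proof}.
\begin{enumerate}
\item Find an upper bound on $d_e$ by Proposition~\ref{prop:de}.
\item Apply Lemma~\ref{lem:sample} at $\lmin$ to $A$, giving $B=SA$. Apply it to $B^T$, giving $C^T=\Pi^TB^T$.
\item Place $q$ Chebyshev nodes in each interval $[2^i\lmin,2^{i+1}\lmin]$, $0\le i<\lceil\log_2\beta\rceil$. Compute $(CC^T+\lambda I)^{-1}$ at each node.
\item Run \eqref{update} at all nodes together. Compute each product with $A$, $A^T$, $B$ or $B^T$ by Theorem~\ref{thm:thin} or by direct sparse multiplication, whichever is cheaper.
\item Split each interval into $\lceil N^\gamma\rceil$ equal parts. Store the values of the interpolant from step~4 at $q'$ Chebyshev nodes of each part. Output the piecewise polynomial through these values.
\end{enumerate}
\end{algo}

\subsection{Spectral estimates for the sketches}
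We use the following theorem of Cohen \cite{cohen}. For $\alpha>2$ and $\delta<1/2$, a sparse Johnson--Lindenstrauss transform (SJLT) $S$ with $O(\alpha\ell\log(\ell/\delta))$ rows and $O(\log_\alpha(\ell/\delta))$ nonzeros per column satisfies $\|V^TS^TSV-I\|\le1/4$ with probability at least $1-\delta$, for any fixed $V$ with at most $\ell$ orthonormal columns. An SJLT also satisfies $\mathbb E\,S^TS=I$. The passage from subspaces to the effective dimension follows the approach of \cite{cnw}.

\begin{lemma}\label{lem:sjlt}
For an integer $1\le\bar d\le N^{O(1)}$, there is an SJLT $S$ with $O(\bar dN^\gamma\log N)$ rows and $O(1)$ nonzeros per column that has the following property. If $Z$ has rank at most $N$ and $d_\lambda(Z)\le\bar d$, then with probability at least $1-1/N$,
\[
Z^TS^TSZ+\lambda I\approx_{1/2}Z^TZ+\lambda I,\qquad\tfrac12d_\lambda(Z)\le d_\lambda(SZ)\le3d_\lambda(Z).
\]
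\end{lemma}
\begin{proof}
Let $U=Z(Z^TZ+\lambda I)^{-1/2}$, so that $\|U\|\le1$ and $\|U\|_F^2=d_\lambda(Z)$. Group its nonzero singular values, in decreasing order, into blocks of size $\bar d$. Let $\tau_j$ be the largest value in block $j$. Since $\tau_{j+1}^2$ is at most the mean square in block $j$, we have $\sum_j\tau_j^2\le2$.

Apply Cohen's theorem, with $\ell=2\bar d$, $\alpha=N^\gamma$ and $\delta=N^{-3}$, to the left singular vectors of each union of at most two blocks. There are at most $N^2$ such unions. Suppose that all are embedded. For a unit vector $x$ with components $x_j$ in the right singular subspaces of the blocks,
\[
|x^TU^T(S^TS-I)Ux|\le\tfrac14\Big(\sum_j\tau_j\|x_j\|\Big)^2\le\tfrac12.
\]
This is the first claim. It implies $\frac23\|SU\|_F^2\le d_\lambda(SZ)\le2\|SU\|_F^2$. The second claim follows because $\frac34\|U\|_F^2\le\|SU\|_F^2\le\frac54\|U\|_F^2$.
\end{proof}

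To reach distortion $N^{-\gamma}$ in linear time, we sample by ridge leverage scores \cite{cmm}. As in \cite{lmp}, crude scores are obtained from a constant number of Gaussian vectors.

\begin{lemma}\label{lem:sample}
Let $Z$ have at most $N$ rows and at most $N$ columns, and let $d_\lambda(Z)\le\bar d$, with $\bar d$ as above. In $O(\nnz(Z)+N+\bar d^{\,\omega+\gamma}N^{O(\gamma)})$ operations one can find a matrix $S$ that selects and rescales distinct rows and has $\|S\|^2\le N$. With probability $1-O(N^{-\gamma})$, it has at most $\bar dN^{O(\gamma)}$ rows and
\[
Z^TS^TSZ+\lambda I\approx_{N^{-\gamma}}Z^TZ+\lambda I.
\]
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:sjlt} twice, with bounds $\bar d$ and $3\bar d$, to form $B_0=S_0Z$ and $C_0=B_0\Pi_0$. Take $G$ and $J$ from Proposition~\ref{prop:inverse} for $B_0$ and $\Pi_0$. For a row $z_i^T$ of $Z$, let $u_i=(Z^TZ+\lambda I)^{-1/2}z_i$. By \eqref{J},
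\[
\|u_i\|^2\le\tfrac32z_i^TG^{-1}z_i\le\tfrac32\|Jz_i\|^2.
\]
We also have $\sum_iz_i^TG^{-1}z_i\le2\bar d$. The expectation of $\lambda\sum_i\|\Pi_0^TG^{-1}z_i\|^2$ over $\Pi_0$ is at most this sum. By \eqref{J} and Markov's inequality, $\sum_i\|Jz_i\|^2=O(\bar dN^\gamma)$ with probability $1-O(N^{-\gamma})$.

Let $\Gamma$ be a standard Gaussian matrix with $\lceil4/\gamma\rceil$ rows. For fixed $v\ne0$, each coordinate of $\Gamma v$ is smaller than $N^{-\gamma/2}\|v\|$ in absolute value with probability at most $N^{-\gamma/2}$. Hence, with probability at least $1-1/N$, we have $\|\Gamma Jz_i\|^2\ge N^{-\gamma}\|Jz_i\|^2$ for all $i$. Keep row $i$ independently with probability
\[
\pi_i=\min\big\{1,\ N^{4\gamma}\|\Gamma Jz_i\|^2+1/N\big\}\ \ge\ \min\big\{1,\ \tfrac23N^{3\gamma}\|u_i\|^2\big\},
\]
and rescale it by $\pi_i^{-1/2}\le\sqrt N$. Markov's inequality, applied to $\Gamma$ and then to the sampling, bounds the number of rows by $O(\bar dN^{7\gamma})$ with probability $1-O(N^{-\gamma})$.

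Let $\chi_i$ indicate that row $i$ is kept. The matrices $(\chi_i/\pi_i-1)u_iu_i^T$ are independent and centered. Their norms are at most $\frac32N^{-3\gamma}$, and so is the norm of the sum of their variances, since $\sum_iu_iu_i^T\preceq I$. By the matrix Bernstein inequality \cite{tropp}, their sum has norm above $N^{-\gamma}$ with probability at most $2Ne^{-N^\gamma/4}$. This gives the spectral bound.

For the cost, $B_0$ has $O(\nnz(Z))$ nonzeros and both dimensions of $C_0$ are at most $\bar dN^{O(\gamma)}$. We form and invert $C_0C_0^T+\lambda I$ by fast matrix multiplication. We then obtain $\Gamma JZ^T$ by applying $J^T$, followed by $Z$, to $O(1)$ vectors.
\end{proof}

\subsection{Convergence and complexity analysis}
Assume without loss of generality that $\beta\ge2$ and $\epsilon\le1/2$, and put
\[
r=\lceil\log_2\beta\rceil\,\lceil\log_2(1/\epsilon)\rceil,\qquad p=\Big\lceil\frac{\log(1/\epsilon)}{\log N}\Big\rceil.
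\]
At a node $\lambda$, the error of \eqref{update} is $\delta_k=\frac12\|x_k-x(\lambda)\|_\lambda^2$.

\begin{theorem}\label{thm:main}
For every $\theta\in(0,1)$ there is $\gamma>0$ such that the following holds for all sufficiently large $N$, all $A$ and $b$, and all $\beta$ and $\epsilon$ with $r\le\exp((\log N)^{1/5})$. With probability at least $9/10$, IHS-COD satisfies
\[
\delta_{k+1}\le16N^{-2\gamma}\,\delta_k
\]
at every node and every step, and it builds an $\epsilon$-accurate path in
\[
O\Big(p\min\{nd,\ r\nnz(A)\}+N^{1+\theta}+d_e^{\omega+\theta}\Big)
\]
operations. The path can be evaluated at any $\lambda\in[\lmin,\lmax]$ in $O(pd+\log N)$ operations. The implied constants depend only on $\theta$, and $d_e$ need not be known.
\end{theorem}

\begin{remark}
If $\min\{n,d\}\ge N^\theta$, then $N^{1+\theta}\le2nd$. If also $1/\epsilon\le N^{O(1)}$, then $p=O(1)$, and we obtain the first row of Table~\ref{tab}. That row remains valid for $\beta$ as large as $\exp((\log N)^{O(1)})$. For sparse $A$, given as a list of at least $N^{1+\theta}$ nonzeros, the cost at such accuracies is $O(\nnz(A)\log\beta\log(1/\epsilon)+d_e^{\omega+\theta})$. The theorem covers both $n\ge d$ and $n<d$.
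\end{remark}

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:proof}
Let $\rho=N^{-\gamma}$. Steps 1 and 2 succeed with probability $1-O(N^{-\gamma})\ge9/10$, and we condition on this event. In the second use of Lemma~\ref{lem:sample}, the number of rows of $B$ bounds its effective dimension. Both dimensions of $C$ are then at most some $m=(1+d_e)N^{O(\gamma)}$, and $\|\Pi\|^2\le N$. Moreover,
\[
B^TB+\lambda I\approx_\rho H_\lambda,\qquad CC^T+\lambda I\approx_\rho BB^T+\lambda I.
\]
These relations hold at $\lmin$, and hence for every $\lambda\ge\lmin$.

\paragraph{Convergence.}
For $t=\lceil3/\gamma\rceil$ and large $N$ we have $2(1+N)(2\rho)^t\le\rho$. So \eqref{Q} gives $Q_\lambda\approx_\rho(B^TB+\lambda I)^{-1}$. The eigenvalues of $H_\lambda^{1/2}Q_\lambda H_\lambda^{1/2}$ therefore lie in
\[
\Big[\frac{1-\rho}{1+\rho},\frac{1+\rho}{1-\rho}\Big]\subset[1-4\rho,1+4\rho].
\]
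Since $x_{k+1}-x(\lambda)=(I-Q_\lambda H_\lambda)(x_k-x(\lambda))$, we get $\delta_{k+1}\le16\rho^2\delta_k$.

\paragraph{Accuracy.}
Let $q'$ be the least power of two with $2(\rho/4)^{q'}\le\epsilon/2$, and put $\epsilon_1=\epsilon/(4q')$. Let $q$ be the least power of two with $2\cdot4^{-q}\le\epsilon_1/2$, and put $\epsilon_2=\epsilon_1/(4q)$. With these choices the nodes can be computed using square roots. We have $q'=O(p)$, while $q$ and $\log(1/\epsilon_2)$ are $O(\log(1/\epsilon))$.

Thus step 3 has $O(r)$ nodes, and $O(p)$ iterations bring the relative error at each of them below $\epsilon_2$. By Proposition~\ref{prop:interp} with $h=1$, the interpolant from step~4 is $\epsilon_1$-accurate on every dyadic interval. By the same proposition with $h\le\rho$, the output is $\epsilon$-accurate.

\paragraph{Cost.}
The matrix $B$ has at most $n$ rows and at most $\nnz(A)$ nonzeros. One iteration at all nodes uses $O(1)$ products of $A$, $B$ or their transposes with matrices of $O(r)$ columns. Our bound on $r$ gives $\exp(O(\log^4r))=N^{o(1)}$. By Theorem~\ref{thm:thin} or direct multiplication, each product costs $O(\min\{nd,r\nnz(A)\})+N^{1+o(1)}$. The rest of an iteration costs $O(N+m^2)$ per node. Since $p\le r=N^{o(1)}$, the total is
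\[
\underbrace{O(\nnz(A)+N)+(1+d_e)^{\omega+\gamma}N^{O(\gamma)}}_{\text{sketches and small matrices}}
+\underbrace{O(p\min\{nd,r\nnz(A)\})+N^{1+o(1)}}_{\text{products and vector updates}}
+\underbrace{dN^{\gamma+o(1)}}_{\text{step 5}}.
\]
Take $\gamma$ small enough. If $d_e\le N^{1/4}$, then $(1+d_e)^{\omega+\gamma}N^{O(\gamma)}=O(N)$, because $\omega+\gamma\le3$. Otherwise $N<d_e^4$, and this term is $O(d_e^{\omega+O(\gamma)})=O(d_e^{\omega+\theta})$. The stated bound follows.

To evaluate the path, we locate $\lambda$ among the $N^{\gamma+o(1)}$ parts by binary search. We then combine $q'=O(p)$ stored vectors by the barycentric formula. \qed

\section{Estimation of the effective dimension and extensions of IHS-COD}\label{sec:ext}

\subsection{Estimation of the effective dimension}
An estimate of $d_e$ within a factor $N^\gamma$ is enough, so a search with sketches, as in \cite{acw}, needs only a constant number of trials.

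\begin{proposition}\label{prop:de}
With probability $1-O(1/N)$, an integer $\bar d$ with $d_e\le\bar d=O((1+d_e)N^\gamma)$ can be found in $O(\nnz(A)+N+(1+d_e)^{\omega+\gamma}N^{O(\gamma)})$ operations.
\end{proposition}
\begin{proof}
Try $\bar d=\lceil N^\gamma\rceil^i$ for $i=0,1,\dots$. In each trial form $C_0=S_0A\Pi_0$ as in the proof of Lemma~\ref{lem:sample}, and compute $d_{\lmin}(C_0)$ by one inversion. Stop when $d_{\lmin}(C_0)<\bar d/4$.

If $\bar d<d_e$, choose $\lambda>\lmin$ with $d_\lambda(A)=\bar d$. Two applications of Lemma~\ref{lem:sjlt} at this $\lambda$ give $d_{\lmin}(C_0)\ge d_\lambda(C_0)\ge\bar d/4$, so the search continues. If $\bar d>36d_e$, the same lemma at $\lmin$ gives $d_{\lmin}(C_0)\le9d_e<\bar d/4$, so the search stops. Since $d_e\le N$, there are $O(1/\gamma)$ trials, each failing with probability $O(1/N)$.
\end{proof}

\subsection{Extension to matrix-valued ridge regression}
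Suppose that there are $K$ response vectors, with $Kr\le\exp((\log N)^{1/5})$. The sketches and the matrices $Q_\lambda$ do not depend on the responses. The proof of Theorem~\ref{thm:main} therefore applies with $Kr$ in place of $r$, and evaluation costs $O(Kpd+\log N)$. In the regime of Table~\ref{tab}, the paths for polylogarithmically many responses together still cost $O(nd+d_e^{\omega+\theta})$.

\subsection{From paths back to thin products}
Thin products are inherent in the problem: a single path determines a product with about $\log\beta\log(1/\epsilon)$ columns.

\begin{proposition}\label{prop:converse}
Let $2\le\beta\le\epsilon^{-1/8}$ and $s=\lfloor\log\beta\log(1/\epsilon)/(8\pi^2)\rfloor\ge1$. Let $Z\in\R^{n\times d}$ and $Y\in\R^{n\times s}$ satisfy $\|Z\|_F^2+\|Y\|_F^2\le1$. There is an explicit ridge problem on $[1,\beta]$, of size $(n+s)\times(d+s)$, with at most $\nnz(Z)+ns+s$ nonzeros and $d_e\le s+1$, that has the following property. From $s$ values of any $\epsilon$-accurate path, one obtains $Z^TY$ up to spectral error $4s^2\epsilon^{1/8}$ in $O(ds^2+s^3)$ operations.
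\end{proposition}
\begin{proof}
Let $h=(\log\beta)/s$ and $t_i=e^{hi}$ for $i\in[s]$, and take
\[
A=\begin{bmatrix}\epsilon^{1/4}Z&\epsilon^{1/4}Y\\0&\diag(\sqrt{t_i})\end{bmatrix},\qquad b=\begin{bmatrix}0\\(t_i^{-1/2})_i\end{bmatrix}.
\]
Then $A^Tb=(0;\mathbf 1)$ and $A^TA=\diag(0,t)+\sqrt\epsilon\,P$, where $P=[Z\ Y]^T[Z\ Y]\succeq0$ has trace at most one. Adding $\sqrt\epsilon\,P$ raises the eigenvalues by at most one in total, so $d_e\le s+1$.

Expand $H_\lambda^{-1}$ to first order around $\diag(0,t)+\lambda I\succeq I$. The remainder has norm at most $\epsilon$. Hence the first block of $x(\lambda)$ is within $\epsilon\sqrt s$ of
\[
-\frac{\sqrt\epsilon}{\lambda}\,Z^TY\Big(\frac1{t_i+\lambda}\Big)_i.
\]
The path adds a Euclidean error of at most $\epsilon\|x(\lambda)\|_\lambda\le\epsilon\|b\|\le\epsilon\sqrt s$. Evaluating at $\lambda=t_1,\dots,t_s$ therefore gives $Z^TYD$ up to error $2\beta s\sqrt\epsilon$, where $D_{ij}=1/(t_i+t_j)$. The Cauchy matrix $D$ is positive definite, and
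\[
(D^{-1})_{ii}=2t_i\prod_{j\ne i}\coth^2\frac{h|i-j|}2\le2\beta\exp\Big(\frac4h\int_0^\infty\log\coth\frac x2\,dx\Big)=2\beta e^{\pi^2/h}\le2\beta\epsilon^{-1/8}.
\]
So $\|D^{-1}\|\le2\beta s\epsilon^{-1/8}$. Multiplying by $D^{-1}$ leaves an error of at most $4\beta^2s^2\epsilon^{3/8}\le4s^2\epsilon^{1/8}$.
\end{proof}

Thus any path algorithm with the cost in the first row of Table~\ref{tab} also multiplies a dense matrix by $\Theta(\log^2N)$ vectors, to inverse polynomial accuracy, in linear time. In the same way, lowering the factor $r$ in our sparse bound would improve on the direct method for multiplying a general sparse matrix by $r$ vectors.

\section{Conclusion}
For dense data with polynomially related dimensions and $d_e^{\omega+\theta}\le nd$, the entire ridge path can be computed to inverse polynomial accuracy in time proportional to the size of the input. Each solution then takes time proportional to its length. The result is asymptotic: the blocks in Theorem~\ref{thm:thin} are far too large for practical use, and we report no experiments. We have not analyzed the full solver in finite precision. The main remaining question is whether $nd$ can be replaced by $\nnz(A)$ for every sparsity pattern. By Proposition~\ref{prop:converse}, this would require an approximate sparse analogue of Theorem~\ref{thm:thin}.

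\end{document}
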